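# Maximal Symmetry Recovers Unknown Finite Groups from a Single Orbit-Covering Environment for Almost Every Smooth Target

Claude

*Autonomous unpublished manuscript*

## Abstract

Mouli and Ribeiro proposed that a learner can extrapolate from a single environment by keeping every symmetry, from a known list, that the training data do not contradict. We show that the list is unnecessary for almost every smooth target, provided the environment represents every orbit. Let an unknown finite linear group preserve a convex body in $\mathbb R^d$, $d\ge2$. For almost every invariant target with Lipschitz gradient, the true group is the unique largest linear symmetry group of the body under which the observed values have an invariant $C^1$ extension. This holds even if training shows one representative per orbit, chosen by an unknown rule. For targets of smoothness $s\ge2$ and training densities whose orbit sums are bounded below, the resulting learner has uniform error $O((\log n/n)^{s/(2s+d)})$ on the whole body. This is the minimax rate of an oracle that knows the group. The constants depend on the group, target and environment, and we make no claim of computational efficiency.

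## 1 Introduction

Invariance-based methods for extrapolation usually rely on several training environments (Arjovsky et al., 2019) or on knowledge of the transformations that will appear at test time. Mouli and Ribeiro (2021) studied a single *economical* environment, in which inputs appear in a canonical form, such as sorted sequences. Their learner receives candidate groups $\mathcal G_1,\dots,\mathcal G_m$ and is pushed to be invariant to as many as the data allow.

This principle leaves two questions open. Nothing guarantees that the most symmetric model is correct, and someone must supply the candidates. The second requirement looks unavoidable, since an economical dataset never shows an input together with a transformed copy. *Can a learner find a group that it was never told about and has never seen act?*

Consider an even function on the unit disc, observed only on the upper half. Many groups could be used to fill in the lower half. A group with three or more elements makes copies of the half-disc overlap, and their labels will typically conflict. Reflection in the horizontal diameter causes no overlap, but typically leaves a crease. The half-turn joins the two halves with matching values and slopes. The evidence for the group lies on the *seam* where the environment touches its unseen copies. We show that this mechanism works for every finite linear group and for arbitrarily irregular canonical forms.

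**Contributions.** Our results concern finite linear groups in dimension $d\ge2$ and almost every invariant target with locally Lipschitz gradient (Definition 2).

- Theorem 1 shows that a false volume-preserving symmetry can match values and gradients only on a set too small to separate space.
- Theorem 2 recovers the group from the seams, without knowing the domain. It requires a full-dimensional environment whose orbit has connected interior.
- Theorem 3 proves the maximal symmetry principle over *all* linear symmetry groups of a known convex domain, for every environment that meets each orbit. That condition is necessary even if the group is known.
- Theorems 4 and 5 treat a fixed environment. They give a stability inequality and, when the density summed over orbits is bounded below, a learner with the same minimax rate as one that knows the group.

## 2 Related Work

**Extrapolation with listed transformations.** The learning principle and the economical data model are due to Mouli and Ribeiro (2021). Mouli and Ribeiro (2022) replace the groups by a known collection of equivalence relations and search over causal models under identifiability conditions. Shao et al. (2022) characterize PAC learning under a known group. Montasser et al. (2024) learn a predictor that is accurate under as many members of a given collection of transformations as possible. Their guarantee concerns that number, rather than recovery of the true group.

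**Learning invariances from data.** Benton et al. (2020) learn distributions over augmentations. Christie and Aston (2023, 2024) estimate maximal symmetries of regression functions and use them to improve estimation. Soleymani et al. (2026) recover a bounded-index subgroup of a known finite group in polynomial time, with inputs spread over the whole domain. Tahmasebi and Weber (2026) identify symmetries of parametric dynamical systems, and Mixon and Vose (2024) recover a finite group from a few complete generic orbits. Perin and Deny (2024) analyze why conventional networks fail to complete partially observed symmetries. To our knowledge, no earlier result identifies an unlisted group from one representative per orbit in a nonparametric model.

**Canonical forms.** Aslan et al. (2022) build invariant models by projecting onto a fundamental domain of a known group. Dym et al. (2024) show that canonicalization is often necessarily discontinuous. Here the cuts made by a canonicalization are a source of information.

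**Tools.** That the transformations between adjacent tiles generate a group is classical, going back to Poincaré (see Macbeath, 1964). Our notion of "almost every" is a form of prevalence (Hunt et al., 1992), and our dimension count follows Sauer et al. (1991). The residual test is in the style of Nemirovski (2000) and Davies and Kovac (2001). The benchmark rate and its lower-bound construction go back to Stone (1982).

## 3 A Single Environment without a List of Groups

### 3.1 Transformation groups

Throughout, $d\ge2$ and $G\le GL_d(\mathbb R)$ is finite. The learner knows neither its matrices, nor its isomorphism type, nor its order. All hyperplanes pass through the origin. We write $GS=\bigcup_{g\in G}gS$ and $\|u\|_A=\sup_A|u|$.

Except in Theorems 1 and 2, the inputs lie in a known compact convex set $\mathcal X$ with nonempty interior $\Omega$, and
$$G\le\operatorname{Aut}(\mathcal X)=\{h\in GL_d(\mathbb R):h\mathcal X=\mathcal X\}.$$
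The group $\operatorname{Aut}(\mathcal X)$ is compact, so we choose coordinates in which it is orthogonal. If $\mathcal X$ is the unit ball, $G$ can be any finite subgroup of $O(d)$.

### 3.2 The data generation process

The learner observes independent pairs $(X_i,Y_i)$, $i\le n$, with
$$X_i\sim P,\qquad Y_i=f(X_i)+\zeta_i,\qquad \mathbb E[e^{t\zeta_i}\mid X_i]\le e^{\sigma^2t^2/2}\quad\text{for all }t\in\mathbb R,$$
where $f$ is $G$-invariant. This includes binary labels with $f(x)=\Pr(Y=1\mid X=x)$.

**Definition 1 (Covering environment).** A distribution $P$ on $\mathcal X$ is *covering* if it has a density $q$ and, for some $c>0$, $\sum_{g\in G}q(gx)\ge c$ for almost all $x\in\mathcal X$.

For example, draw $Z$ from a density bounded below on $\mathcal X$, and report $\kappa(Z)$, where $\kappa$ is any measurable choice of one representative per orbit. The resulting environment is covering, although it occupies only a fraction $1/|G|$ of the volume.

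Our $G$ plays the role of the label-irrelevant group $\mathcal G_{\mathcal I}$ of Mouli and Ribeiro (2021). Under their normality assumption, every counterfactual version of $X$ is $gX$ for some $g\in G$. A bound on $\|\hat f-f\|_{\mathcal X}$ therefore applies to all counterfactual environments at once.

### 3.3 Targets

For $s\ge2$ put $\ell=\lceil s\rceil-1$. Let $\mathcal F^s$ consist of the functions on $\mathbb R^d$ whose $\ell$-th derivative is locally $(s-\ell)$-Hölder. Let $\|f\|_{(s)}$ be the maximum of that Hölder constant on $\mathcal X$ and of the suprema on $\mathcal X$ of the derivatives of orders $0,\dots,\ell$, all in operator norm. Thus $\mathcal F^2$ means locally Lipschitz gradient, and $\|f\|_{(2)}\le\|f\|_{(s)}$. A *target* is a $G$-invariant member of $\mathcal F^2$. These classes contain bump functions, so smoothness alone gives no extrapolation.

**Definition 2 (Almost every target).** Let $\Pi_m$ be the space of $G$-invariant polynomials of degree at most $m$. A property holds for *almost every target* if there is $m_0$ such that, for every $m\ge m_0$ and every target $f_0$, it holds for $f_0+\pi$ for Lebesgue-almost all $\pi\in\Pi_m$.

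So any target acquires the property almost surely after an arbitrarily small random invariant perturbation. Two such properties also hold jointly for almost every target.

## 4 Seams Determine the Group

For a closed environment $S$, the *seam* of a transformation $h$ is $S\cap h^{-1}S$. On it the learner can check whether $h$ preserves values and slopes. The set where it does so is
$$Z_h(f)=\{x\in\mathbb R^d:\ f(hx)=f(x),\ \ \nabla(f\circ h)(x)=\nabla f(x)\}.$$

**Definition 3 (Rigid target).** A set is *thin* if it lies in finitely many hyperplanes and contains no nonempty relatively open subset of a hyperplane. A target $f$ is *rigid* if $Z_h(f)$ is thin for every $h\notin G$ with $|\det h|=1$.

**Theorem 1 (False symmetries match only on thin sets).** *Almost every target is rigid.*

The proof in Appendix A is a dimension count. A matching point has $d$ coordinates and must satisfy $d+1$ equations, so the $d^2$ entries of $h$ cannot produce many independent matches. Fixed hyperplanes, on which the equations become dependent, need a separate argument.

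Rigidity does not refer to the environment. The next two theorems therefore hold even if the canonical form was chosen with knowledge of $f$.

**Theorem 2 (Recovery without a known domain).** *Let $f$ be rigid. Let $S\subset\mathbb R^d$ be the closure of a nonempty open set, and suppose that the interior of $GS$ is connected. Then*
$$G=\big\langle\, h\in GL_d(\mathbb R):\ |\det h|=1,\ \ S\cap h^{-1}S\cap Z_h(f)\text{ is not thin}\,\big\rangle.$$

The right side depends only on $S$ and $f|_S$. These data thus yield $G$, and with it $f$ on $GS$.

When the domain is known, it suffices to maximize symmetry.

**Theorem 3 (The largest uncontradicted group is the true one).** *Let $f$ be rigid and let $S\subset\mathcal X$ be closed, with $GS=\mathcal X$. Let $K$ be any subgroup of $\operatorname{Aut}(\mathcal X)$. Suppose that a $K$-invariant function $\varphi$, continuous on $\mathcal X$ and $C^1$ on $\Omega$, agrees with $f$ on $S$. Then either $|K|<|G|$, or $K=G$ and $\varphi=f$ on $\mathcal X$.*

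The proofs are in Appendix B. For Theorem 3, the copies of $(G\cap K)S$ under $G$ cover the domain, whereas its copies under $K$ cannot overlap. This forces $|K|\le|G|$. In case of equality the latter copies tile the domain, and some of them must meet along more than a thin set.

## 5 Learning at the Oracle Rate

### 5.1 Stability

The candidate groups can form a continuum, so identifiability alone gives no rate. Moreover, labels do not detect every small error in the group to first order. An invariant function has zero normal derivative on a mirror of $G$, so tilting the mirror barely changes the values along it. A tilt does, however, open a gap between the copies of the environment. We measure such gaps by
$$\operatorname{hole}(B)=\sup\{\operatorname{vol}(Q):Q\subset\mathcal X\text{ convex},\ Q\cap B=\emptyset\}.$$

**Theorem 4 (Extrapolation error is linear in interpolation error).** *Let $S\subset\mathcal X$ be the support of an absolutely continuous measure, with $GS=\mathcal X$. For almost every target $f$ and every $L>0$, there are $C,\delta>0$ with the following property. Suppose that*

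1. *$A\subset\mathcal X$ is closed, $GA=\mathcal X$, and every point of $S$ is within distance $\delta$ of $A$;*
2. *$\tilde f$ is a target with $\|\tilde f-f\|_{\mathcal X}\le\delta$;*
3. *$K\le\operatorname{Aut}(\mathcal X)$ is finite, with $|K|\ge|G|$;*
4. *$\varphi\in\mathcal F^2$ is $K$-invariant, $\|\varphi\|_{(2)}\le L$, and $\|\varphi-\tilde f\|_A\le\delta$.*

*Then there is an isomorphism $g\mapsto g'$ from $G$ onto $K$ such that*
$$\max_{g\in G}\|g'-g\|+\|\varphi-\tilde f\|_{\mathcal X}\le C\big(\|\varphi-\tilde f\|_A+\operatorname{hole}(KS)\big).$$

The simplest case is $A=S$ and $\tilde f=f$. The boundary of $S$ may be fractal. The proof in Appendix C shows that if a deformation of the group is invisible to the labels, then the seams that it moves are flat and it moves them in the normal direction. Conservation of volume then creates a hole of proportional size.

### 5.2 The learner

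The learner knows $\mathcal X$, $s$, $\sigma$ and a smoothness bound $L$. Let $N_B$ be the number of training inputs in $B$, and let $\lambda_n=1+\sigma\sqrt{2(d+3)\log(n+1)}$.

Call $(K,\varphi)$ *uncontradicted* if $K\le\operatorname{Aut}(\mathcal X)$ is finite, $\varphi\in\mathcal F^s$ is $K$-invariant, $\|\varphi\|_{(s)}\le L$, and
$$\Big|\sum_{i:X_i\in B}\big(Y_i-\varphi(X_i)\big)\Big|\le\lambda_n\sqrt{N_B}\qquad\text{for every closed ball }B.\tag{1}$$

The **maximal symmetry learner** considers the uncontradicted pairs with the largest $|K|$. It returns any such pair $(\hat G,\hat f)$ for which $\operatorname{hole}(K\{X_1,\dots,X_n\})$ is within $1/n$ of its infimum over these pairs.

**Theorem 5 (An unknown group does not change the minimax rate).** *Fix a covering environment $P$, $s\ge2$, and $L,\sigma>0$. Put*
$$\varepsilon_n=(\log n/n)^{s/(2s+d)}.$$
*Almost every target $f$ has the following property. If $f\in\mathcal F^s$ and $\|f\|_{(s)}<L$, there are $C,\delta,n_0>0$ such that (a) and (b) hold for all $n\ge n_0$, where*
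$$\mathcal N=\{\text{targets }\tilde f\in\mathcal F^s:\ \|\tilde f\|_{(s)}\le L,\ \|\tilde f-f\|_{\mathcal X}\le\delta\}.$$

*(a) If the data are generated by any $\tilde f\in\mathcal N$, then with probability at least $1-1/n$ the learner is well defined, and there is an isomorphism $g\mapsto\hat g$ from $G$ onto $\hat G$ with*
$$\max_{g\in G}\|\hat g-g\|+\|\hat f-\tilde f\|_{\mathcal X}\le C\varepsilon_n.$$

*(b) If the noise is $N(0,\sigma^2)$ and independent of the inputs, every estimator $\check f$, even one given $G$, $P$ and $f$, satisfies*
$$\sup_{\tilde f\in\mathcal N}\Pr\nolimits_{\tilde f}\big(\|\check f-\tilde f\|_{\mathcal X}\ge\varepsilon_n/C\big)\ge\tfrac12.$$

The proof is in Appendix D. Both bounds hold on the same neighborhood, so the rate is locally minimax. The exceptional targets may depend on $P$. This fits the assumption of independent causal mechanisms, under which the labeling rule is not tuned to the input distribution.

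**Neural networks.** The proof of (a) is unchanged if the candidates are restricted to any family containing a pair $(G,\varphi)$ with $\|\varphi\|_{(s)}\le L$ and $\|\varphi-\tilde f\|_{\mathcal X}\le n^{-1/2}$. The summand $1$ in $\lambda_n$ absorbs this error. When $\|\tilde f\|_{(s)}<L$, invariant one-hidden-layer networks of unrestricted width with a smooth nonpolynomial activation form such a family. Indeed, precompose $\tilde f$ with a slight contraction toward an interior point, mollify, approximate in $C^{\ell+1}(\mathcal X)$ by a network (Pinkus, 1999, Theorem 4.1), and average over $G$.

## 6 The Role of the Assumptions

**Coverage.** If $S$ is closed and $GS\ne\mathcal X$, an invariant bump supported outside $GS$ can be added to $f$ without changing the data. Extrapolation then fails even with $G$ known. For rigid targets, Theorem 3 therefore succeeds in exactly the environments where knowing $G$ would suffice.

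**Genericity and differentiability.** In the half-disc example, let $f$ vanish near the horizontal diameter. The mirror extension is then as smooth as $f$, has a group of the same order, and in general differs from $f$. So Theorem 3 cannot hold for every target. For an arbitrary target the mirror extension is still Lipschitz, so the $C^1$ requirement cannot be relaxed to a Lipschitz one.

**Connectedness.** If $S$ is a small ball disjoint from its other translates, a cutoff extends $f|_S$ invariantly under every nearby conjugate of $G$. There are no seams, and the group is in general not identifiable. In particular, our results do not apply to a cluster of upright images that is separated from its rotations.

**Finiteness.** Let $SO(2)\times SO(2)$ act on the unit ball of $\mathbb R^4$, and let $S$ consist of its points $(a,0,b,0)$ with $a,b\ge0$. A rotation $u$ of the second and fourth coordinates fixes $S$ pointwise. The function $f\circ u^{-1}$ agrees with $f$ on $S$ and is invariant under a conjugate group, all of whose orbits also meet $S$. Unless $f$ is $u$-invariant, the two extrapolations differ.

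## 7 Conclusion

For almost every smooth target, an environment that represents each orbit of a finite linear group on a convex domain also reveals the group. Preferring the most symmetric uncontradicted model then needs no list of candidates, and in covering environments it attains the oracle's minimax rate. Our constants come from a compactness argument, and the learner searches over all finite groups. Explicit constants, efficient algorithms, and data on unknown low-dimensional manifolds remain open.

## References

- M. Anthony and J. Shawe-Taylor. A result of Vapnik with applications. *Discrete Applied Mathematics*, 47, 1993.
- M. Arjovsky, L. Bottou, I. Gulrajani, and D. Lopez-Paz. Invariant risk minimization. arXiv:1907.02893, 2019.
- B. Aslan, D. Platt, and D. Sheard. Group invariant machine learning by fundamental domain projections. arXiv:2202.02164, 2022.
- G. Benton, M. Finzi, P. Izmailov, and A. G. Wilson. Learning invariances in neural networks from training data. *NeurIPS*, 2020.
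- L. G. Christie and J. A. D. Aston. Estimating maximal symmetries of regression functions via subgroup lattices. arXiv:2303.13616, 2023.
- L. G. Christie and J. A. D. Aston. Symmetry: a general structure in nonparametric regression. arXiv:2404.12943, 2024.
- P. L. Davies and A. Kovac. Local extremes, runs, strings and multiresolution. *Annals of Statistics*, 29, 2001.
- N. Dym, H. Lawrence, and J. W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. *ICML*, 2024.
- B. R. Hunt, T. Sauer, and J. A. Yorke. Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bulletin of the AMS*, 27, 1992.
- A. M. Macbeath. Groups of homeomorphisms of a simply connected space. *Annals of Mathematics*, 79, 1964.
- D. G. Mixon and B. Vose. Recovering a group from few orbits. arXiv:2411.17434, 2024.
- O. Montasser, H. Shao, and E. Abbe. Transformation-invariant learning and theoretical guarantees for OOD generalization. arXiv:2410.23461, 2024.
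- S C. Mouli and B. Ribeiro. Neural networks for learning counterfactual G-invariances from single environments. *ICLR*, 2021.
- S C. Mouli and B. Ribeiro. Asymmetry learning for counterfactually-invariant classification in OOD tasks. *ICLR*, 2022.
- A. Nemirovski. Topics in non-parametric statistics. *Lecture Notes in Mathematics* 1738, Springer, 2000.
- A. Perin and S. Deny. On the ability of deep networks to learn symmetries from data: a neural kernel theory. arXiv:2412.11521, 2024.
- A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica*, 8, 1999.
- T. Sauer, J. A. Yorke, and M. Casdagli. Embedology. *Journal of Statistical Physics*, 65, 1991.
- H. Shao, O. Montasser, and A. Blum. A theory of PAC learnability under transformation invariances. *NeurIPS*, 2022.
- A. Soleymani, B. Tahmasebi, P. Jaillet, and S. Jegelka. Efficient learning and symmetry discovery under exact invariances. arXiv:2609.07031, 2026.
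- C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10, 1982.
- B. Tahmasebi and M. Weber. Adaptive symmetry discovery for dynamical system identification. arXiv:2608.08091, 2026.

---

# Supplementary Material

## A Proof of Theorem 1

Rigidity is unaffected by a linear change of coordinates, so we assume that $G$ is orthogonal. Targets then satisfy $\nabla f(gx)=g\nabla f(x)$. In particular, $\nabla f(x)$ is fixed by the stabilizer $G_x$. This is the only constraint on gradients at points of distinct orbits.

**Lemma 1 (Invariant interpolation).** *Let $x_1,\dots,x_N$ lie in distinct orbits. Let $a_j\in\mathbb R$, and let $b_j\in\mathbb R^d$ be fixed by $G_{x_j}$. Then some $\pi\in\Pi_{2N|G|}$ has $\pi(x_j)=a_j$ and $\nabla\pi(x_j)=b_j$ for all $j$.*

*Proof.* Prescribe the value $a_j$ and the gradient $gb_j$ at $gx_j$. This is unambiguous and involves a set $F$ of at most $N|G|$ points. For $y\in F$, an affine function times $\prod_{z\in F\setminus\{y\}}|x-z|^2$ realizes any value and gradient at $y$, and has zero value and gradient on the rest of $F$. Sum these polynomials and average over $G$. Averaging preserves the prescribed data. ∎

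**Lemma 2 (Too many equations).** *Let $\Lambda_\theta:\mathcal F^2\to\mathbb R^b$, $\theta\in\mathbb R^a$, be linear maps, with $b>a$ and with $\theta\mapsto\Lambda_\theta f$ locally Lipschitz for each $f$. Suppose that $\Lambda_\theta(\Pi_m)=\mathbb R^b$ for all $\theta$ in a set $\Theta$. Then, for each $f_0$ and almost all $\pi\in\Pi_m$, we have $\Lambda_\theta(f_0+\pi)\neq0$ for every $\theta\in\Theta$.*

*Proof.* Given $\theta_0\in\Theta$, split $\Pi_m=\Pi'\oplus\Pi''$ so that $\Lambda_\theta|_{\Pi'}$ is invertible for $\theta$ near $\theta_0$. For these $\theta$, every solution of $\Lambda_\theta(f_0+\pi)=0$ has the form
$$\pi=\pi''-(\Lambda_\theta|_{\Pi'})^{-1}\Lambda_\theta(f_0+\pi''),\qquad\pi''\in\Pi''.$$
The right side is a locally Lipschitz function of $a+\dim\Pi_m-b<\dim\Pi_m$ variables, so its image is null. Countably many such neighborhoods cover $\Theta$. ∎

*Proof of Theorem 1.* Let $N=d^2+d+2$ and $m\ge4N|G|$. Almost every target admits none of the following configurations.

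**(i)** A matrix $h$ and points $x_1,\dots,x_N\in Z_h(f)$ with trivial stabilizers, such that the $2N$ points $x_j,hx_j$ lie in distinct orbits.

**(ii)** A triple $(h,a,\tau)$ such that, with $x_j=(1+j\tau)a$, the $2N$ points $x_j,hx_j$ lie in distinct orbits and $f(hx_j)=f(x_j)$ for all $j\le N$.

**(iii)** A triple $(v,a,\tau)$ with $a\ne0$ and $\tau>0$, such that $v$ is not orthogonal to the fixed space of $G_a$, and $\langle\nabla f((1+j\tau)a),v\rangle=0$ for all $j\le N$.

Indeed, (i) imposes $N(d+1)$ linear equations on $f$ and has $d^2+Nd$ parameters. Each of (ii) and (iii) imposes $N$ equations and has at most $d^2+d+1$ parameters. Lemma 1 gives the surjectivity required by Lemma 2. In (i) and (ii), for instance, prescribe zero data at $hx_j$ and arbitrary data at $x_j$.

Let $f$ admit none of these configurations, and let $h\notin G$ with $|\det h|=1$. Consider the finite union of proper subspaces
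$$W=\bigcup_{g\in G\setminus\{1\}}\ker(g-1)\ \cup\ \bigcup_{g\in G}\ker(h-g).$$
A point $x\notin W$ has trivial stabilizer and $hx\notin Gx$. If $Z_h(f)\setminus W$ were infinite, we could construct (i) greedily, since each chosen point excludes only finitely many others. Hence $Z_h(f)$ lies in the union of $W$ and a finite set. As $d\ge2$, it lies in finitely many hyperplanes.

Suppose that $Z_h(f)$ contains a nonempty relatively open subset $O$ of a hyperplane $V=\nu^\perp$, where $|\nu|=1$.

*Case 1: no element of $G$ agrees with $h$ on $V$.* Choose $a\in O$ with $ha\notin Ga$. For small $\tau>0$ the points $x_j=(1+j\tau)a$ lie in $O$. They have distinct norms, as do the points $hx_j$, and $hx_j\notin Gx_j$. For $i\ne j$, the equation $|hx_j|=|x_i|$ has at most one solution $\tau$. Avoiding these values gives (ii), a contradiction.

*Case 2: $h$ agrees with some $g\in G$ on $V$.* Then $g^{-1}h=1+v\nu^\top$ with $v\ne0$. Since $f\circ h=f\circ(g^{-1}h)$, the gradient condition gives $\langle\nabla f,v\rangle=0$ on $O$. Choose $a\in O\setminus\{0\}$ whose stabilizer fixes $V$ pointwise. This stabilizer is trivial or is generated by the orthogonal reflection in $V$. Since (iii) does not occur, the second alternative holds and $v=\alpha\nu$ for some $\alpha\neq0$. Now $|1+\alpha|=|\det h|=1$, so $\alpha=-2$. Thus $g^{-1}h$ is that reflection, and $h\in G$, a contradiction. ∎

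## B Proofs of Theorems 2 and 3

**Lemma 3 (Tiles must touch).** *Let $K$ be a finite linear group and $H\le K$. Let $S$ be closed with nonempty interior, and let $D$ be a connected, open, $K$-invariant set with $\operatorname{int}S\subset D\subset KS$. If $D\cap S\cap k^{-1}S$ is thin for all $k\in K\setminus H$, then $H=K$.*

*Proof.* Associate the *tile* $kHS$ with the coset $kH$. Let $Z$ be the set of points of $D$ that lie in the tiles of two different cosets. It is a finite union of translates of the sets $D\cap S\cap k^{-1}S$ with $k\notin H$. These are closed in $D$ and nowhere dense in each hyperplane. So $Z$ is thin and closed in $D$.

We claim that $D\setminus Z$ is connected. The hyperplanes containing $Z$ cut any open ball $B\subset D$ into finitely many open convex cells. Following a generic segment links any two cells by a chain in which consecutive cells share a wall. Each wall has a point outside $Z$, and a small ball about that point avoids $Z$ and meets both cells. So all cells lie in one component of $B\setminus Z$. Their union is dense, hence $B\setminus Z$ is connected. Chains of overlapping balls prove the claim.

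The tiles partition $D\setminus Z$ into finitely many relatively closed sets. Each is nonempty, because each tile contains an open subset of $D$. Hence there is only one coset. ∎

*Proof of Theorem 2.* Let $H$ be the group on the right side. Rigidity gives $H\le G$. For $g\in G\setminus H$ we have $Z_g(f)=\mathbb R^d$, so $S\cap g^{-1}S$ is thin. Apply Lemma 3 with $K=G$ and $D=\operatorname{int}(GS)$. ∎

*Proof of Theorem 3.* The set $G(\partial S)$ is nowhere dense, so $G(\operatorname{int}S)$ is dense in $\mathcal X$. We may therefore replace $S$ by the closure of its interior and keep $GS=\mathcal X$. Now $\varphi$ and $f$ have equal values and gradients on $\Omega\cap S$. The invariance of $\varphi$ gives
$$\Omega\cap S\cap k^{-1}S\subset Z_k(f)\qquad(k\in K).\tag{2}$$
Let $H=G\cap K$ and $U=HS$. By rigidity, the set on the left is thin for $k\in K\setminus H$. Thus the translates of $U$ indexed by $K/H$ overlap in null sets. The translates indexed by $G/H$ cover $\mathcal X$. Therefore
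$$[K:H]\operatorname{vol}U\le\operatorname{vol}\mathcal X\le[G:H]\operatorname{vol}U,$$
and so $|K|\le|G|$.

If $|K|=|G|$, the closed set $KS$ has full volume in $\mathcal X$ and hence equals $\mathcal X$. Lemma 3 and (2) give $H=K$, so $K=G$. Finally, two $G$-invariant functions that agree on $S$ agree on $GS=\mathcal X$. ∎

## C Proof of Theorem 4

### C.1 A second generic property

Write $\Sigma_g=\Omega\cap S\cap g^{-1}S$. If $\Sigma_g$ does not lie in finitely many hyperplanes, let $\mathcal V_g=\{\mathbb R^d\}$. Otherwise let $\mathcal V_g$ be the finite set of hyperplanes in which $\Sigma_g$ has nonempty relative interior.

**Lemma 4 (Labels detect motion along seams).** *Almost every target $f$ has the following property. If $g\in G$, $V\in\mathcal V_g$, and a matrix $\omega$ satisfies $\langle\nabla f(x),\omega x\rangle=0$ on $\Sigma_g\cap V$, then $\langle y,\omega x\rangle=0$ for all $x,y\in V$.*

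*Proof.* There are finitely many pairs $(g,V)$, so fix one. Let $G_V$ be the pointwise stabilizer of $V$, and let $V'\supset V$ be its fixed space. Put $d_1=\dim V$ and $d_2=\dim V'$.

The set $\Sigma_g\cap V$ is not covered by finitely many points and proper subspaces of $V$. We can therefore successively choose points $x_{ij}$ in it, for $i\le d_2$ and $j\le d_1$, that lie in distinct orbits, have stabilizer $G_V$, and form a basis of $V$ for each fixed $i$. Every target has $\nabla f(x_{ij})\in V'$.

Consider the linear map between spaces of equal dimension
$$\operatorname{Hom}(V,V')\to\mathbb R^{d_1d_2},\qquad M\mapsto\big(\langle\nabla f(x_{ij}),Mx_{ij}\rangle\big)_{ij}.$$
For $f=f_0+\pi$, its determinant is a polynomial in $\pi\in\Pi_m$. If $m\ge2d^2|G|$, Lemma 1 provides $\pi$ with $\nabla f(x_{ij})=b_i$, where $(b_i)$ is a basis of $V'$. For this choice the map is injective. Hence it is injective for almost all $\pi$. Apply this to $\omega|_V$ followed by orthogonal projection onto $V'$. ∎

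### C.2 The stability argument

Let $f$ be rigid and have the property in Lemma 4. Suppose that the theorem fails for some $L$. Then for each $n$ there is a counterexample $(A_n,f_n,K_n,\varphi_n)$ with $\delta=1/n$ and $C=n$. Put $e_n=\|\varphi_n-f_n\|_{A_n}$. We pass to subsequences freely.

**Step 1: The groups converge to $G$.** By compactness, $K_n$ converges in Hausdorff distance to a closed subgroup $K_\infty\le\operatorname{Aut}(\mathcal X)$. By Arzelà–Ascoli, $\varphi_n$ and $\nabla\varphi_n$ converge uniformly on $\mathcal X$. The limit $\varphi$ is $K_\infty$-invariant. It equals $f$ on $S$, since every point of $S$ is a limit of points of $A_n$. Theorem 3 gives $|K_\infty|\le|G|$.

As $K_\infty$ is finite, the nearest-point map $K_n\to K_\infty$ is a surjective homomorphism for large $n$. Its kernel lies at distance less than $1$ from the identity, and is therefore trivial. Indeed, the average of the powers of a finite-order matrix other than the identity annihilates a unit vector, so some power is at distance at least $1$ from the identity.

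Thus $|K_\infty|=|K_n|\ge|G|$. Theorem 3 now gives $K_\infty=G$ and $\varphi=f$. We obtain isomorphisms $g\mapsto g_n$ from $G$ onto $K_n$ with
$$t_n:=\max_g\|g_n-g\|\to0.$$

For each $x\in\mathcal X$ there is $g$ with $gx\in A_n$, and for every such $g$,
$$\varphi_n(x)-f_n(x)=\big[\varphi_n(g_nx)-\varphi_n(gx)\big]+\big[\varphi_n(gx)-f_n(gx)\big].\tag{3}$$
Hence $\|\varphi_n-f_n\|_{\mathcal X}\le O(t_n)+e_n$. Since the claimed inequality fails with $C=n$, we must have $t_n>0$ and
$$e_n+\operatorname{hole}(K_nS)=o(t_n).\tag{4}$$

We may assume that
$$g^{-1}g_n=1+t_n\omega_g+o(t_n)\qquad(g\in G).$$
Orthogonality makes each $\omega_g$ skew-symmetric. Multiplicativity gives $\omega_{gh}=h^{-1}\omega_gh+\omega_h$, and $\max_g\|\omega_g\|=1$. So
$$H=\{g\in G:\omega_g=0\}$$
is a proper subgroup of $G$.

**Step 2: Seams that move are flat.** Put $\psi_g(x)=\langle\nabla f(x),\omega_gx\rangle$, and note that $\psi_1=0$. From (3), (4), the uniform convergence $\nabla\varphi_n\to\nabla f$, and $\nabla f(gx)=g\nabla f(x)$, we get
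$$(\varphi_n-f_n)/t_n=\psi_g+o(1)\quad\text{uniformly on }g^{-1}A_n.\tag{5}$$

Let $x\in\Sigma_g$, and let $B\subset\Omega$ be a closed ball of radius $\rho$ about $x$. The closed sets $B\cap h^{-1}A_n$, $h\in G$, cover the connected set $B$. For large $n$, those indexed by $1$ and by $g$ are nonempty, because $x,gx\in S$. They are therefore linked by a chain of at most $|G|$ such sets in which consecutive members intersect.

At a common point of the sets indexed by $h$ and $h'$, (5) gives $\psi_h-\psi_{h'}=o(1)$. The functions $\psi_h$ are Lipschitz on $\mathcal X$, so summing along the chain gives $|\psi_g(x)|\le o(1)+O(\rho)$. Letting $n\to\infty$ and then $\rho\to0$ shows that $\psi_g=0$ on $\Sigma_g$.

Lemma 4 now gives, for every $g\notin H$:

- $\Sigma_g$ lies in finitely many hyperplanes, since otherwise $\omega_g=0$;
- $\langle y,\omega_gx\rangle=0$ for all $x,y\in V$ and all $V\in\mathcal V_g$.

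**Step 3: Some wall moves in its normal direction.** Let $\mathcal A$ be a finite $G$-invariant family of hyperplanes that covers $\Sigma_g$ for all $g\notin H$. It cuts $\Omega$ into finitely many open convex cells. Put $U=HS$.

The tiles $gU$, indexed by $G/H$, cover $\mathcal X$. Within $\Omega$, different tiles meet only on the hyperplanes of $\mathcal A$. By connectedness, each cell lies in one tile and misses the others. Since $S$ is the support of an absolutely continuous measure, every neighborhood of a point of a tile meets that tile in positive volume. Each tile is therefore the union of the closures of its cells. In particular, $U$ is a finite union of convex bodies, and
$$[G:H]\operatorname{vol}U=\operatorname{vol}\mathcal X.\tag{6}$$

The set $S$ has nonempty interior because $GS=\mathcal X$. By Lemma 3, some $g\notin H$ has $\Sigma_g$ not thin. So $\Sigma_g$ contains a relatively open piece of some $V=\nu^\perp\in\mathcal A$, with $|\nu|=1$.

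The functional $x\mapsto\langle\nu,\omega_gx\rangle$ does not vanish identically on $V$. Otherwise Step 2 would give $\omega_gV=0$, and a skew-symmetric matrix that vanishes on a hyperplane is zero. Choose $z\in\Sigma_g\cap V$, on no other hyperplane of $\mathcal A$, at which this functional is nonzero.

Exactly two cells adjoin $z$, and $z\in U\cap g^{-1}U$. For a suitable sign of $\nu$, a small ball $B\subset\Omega$ about $z$ thus meets no other tile and satisfies
$$B\cap U=B\cap\{\langle\nu,x\rangle\le0\},\qquad B\cap g^{-1}U=B\cap\{\langle\nu,x\rangle\ge0\}.$$
Put $\beta=\langle\nu,\omega_gz\rangle\neq0$. Shrink $B$ so that $|\langle\nu,\omega_gx\rangle-\beta|\le|\beta|/4$ on $B$.

**Step 4: The motion opens a hole.** Let $R$ be a set of representatives of $G/H$ containing $1$ and $g^{-1}$. Define
$$\mu_n(x)=\#\{a\in R:x\in a_nU\},\qquad x\in\mathcal X.$$
Each $a_n$ preserves $\mathcal X$ and volume, so $\mu_n$ has mean $1$ by (6). It follows that $\operatorname{vol}\{\mu_n=0\}\ge\operatorname{vol}\{\mu_n\ge2\}$, and hence
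$$\operatorname{vol}\{\mu_n=0\}\ge\tfrac12\operatorname{vol}\{\mu_n\ne1\}.\tag{7}$$

Let $B'$ be the ball about $z$ with half the radius of $B$. For large $n$, only $U$ and $g_n^{-1}U$ contribute to $\mu_n$ on $B'$. A point $x\in B'$ lies in $g_n^{-1}U$ exactly when
$$0\le\langle\nu,g^{-1}g_nx\rangle=\langle\nu,x\rangle+t_n\langle\nu,\omega_gx\rangle+o(t_n).$$
Consider the slab in $B'$ on which $\langle\nu,x\rangle$ lies strictly between $0$ and $-\beta t_n/2$. There $\mu_n=2$ if $\beta>0$, and $\mu_n=0$ if $\beta<0$. By (7), $\operatorname{vol}\{\mu_n=0\}\ge c_1t_n$ for some $c_1>0$.

For $h\in H$, the set $h_nU$ lies within distance $o(t_n)$ of $hU=U$. As $U$ is a finite union of convex bodies, $\operatorname{vol}(h_nU\setminus U)=o(t_n)$. Since $K_nU=\bigcup_{a\in R,\,h\in H}a_nh_nU$, we conclude that for large $n$,
$$\operatorname{vol}(\mathcal X\setminus K_nU)\ge c_1t_n/2.$$

Finally, the hyperplanes $kV'$, with $k\in K_n$ and $V'\in\mathcal A$, cut $\Omega$ into at most $2^{|G||\mathcal A|}$ convex cells. Each lies in $K_nU$ or is disjoint from it. One of the latter has volume at least $c_2t_n$, with $c_2>0$ independent of $n$. As $S\subset U$, this gives $\operatorname{hole}(K_nS)\ge c_2t_n$, contradicting (4). ∎

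## D Proof of Theorem 5

Let $S$ be the support of $P$. Coverage gives $GS=\mathcal X$. Take $f$ and $\delta$ as in Theorem 4, and put $r=(\log n/n)^{1/(2s+d)}$. Then
$$r^s=\sqrt{\log n/(nr^d)}=\varepsilon_n.$$
Constants below do not depend on $n$ or on $\tilde f\in\mathcal N$, and $n$ is large.

### D.1 Upper bound

**Step 1: Two events.** Balls have VC dimension $d+1$, so they select at most $(n+1)^{d+1}$ subsets of the sample. Conditionally on the inputs, the sub-Gaussian tail bound and a union bound show that, except with probability $2(n+1)^{-2}$,

**(E1)** $\tilde f$ satisfies (1), even with $\lambda_n-1$ in place of $\lambda_n$.

For a class of sets with growth function $\Delta$, the relative deviation inequality (Anthony and Shawe-Taylor, 1993) states that
$$\Pr\big(\exists B:\ P(B)-N_B/n>t\sqrt{P(B)}\big)\le4\Delta(2n)e^{-nt^2/4}.$$
Ellipsoids have finite VC dimension. So for a suitable $C_0$, except with probability $n^{-2}$,

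**(E2)** every ellipsoid $B$ with $P(B)\ge C_0\log n/n$ has $N_B\ge nP(B)/2$.

Assume both events, and that all inputs lie in $S$. This has probability at least $1-1/n$.

**Step 2: A well-sampled set.** By convexity there is $\alpha>0$ such that $\operatorname{vol}(\mathcal X\cap B(x,\rho))\ge2|G|\alpha\rho^d$ for all $x\in\mathcal X$ and $\rho\le1$. For $0<\eta\le c/|G|$, define
$$E=\{q\ge\eta\},\qquad A=\{x\in\mathcal X:\operatorname{vol}(E\cap B(x,r))\ge\alpha r^d\}.$$
The set $A$ is closed. By coverage, $GE$ has full volume in $\mathcal X$. Hence
$$\operatorname{vol}(\mathcal X\cap B(x,r))\le\sum_g\operatorname{vol}(E\cap B(gx,r)),$$
which gives $GA=\mathcal X$.

Cover $S$ by finitely many open balls of radius $\delta/2$ centered in $S$. Each has positive probability, so we can fix $\eta$ small enough that each contains a Lebesgue density point of $E$. These finitely many points belong to $A$ for large $n$. So $A$ satisfies condition 1 of Theorem 4.

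**Step 3: Uncontradicted models are accurate on $A$.** Let $(K,\varphi)$ be uncontradicted, let $u=\varphi-\tilde f$, and let $x\in A$. Let $p$ be the Taylor polynomial of $u$ at $x$ of degree $\ell$, and put $M=\|p\|_{B(x,r)}$. Then $|u(x)|\le M$, and $|u-p|=O(r^s)$ on $\mathcal X\cap B(x,2r)$. We may assume that $M>0$.

We use two facts about polynomials of degree at most $\ell$. First, $p$ is $O(M/r)$-Lipschitz on $B(x,2r)$, by scaling and equivalence of norms. Second, there is $a=a(d,\ell,\alpha)>0$ with
$$\operatorname{vol}\{y\in B(x,r):|p(y)|<2aM\}\le\alpha r^d/2.$$
This follows by scaling, because the polynomials of norm one form a compact set and each has a null zero set.

Cover $B(x,r)$ by a bounded number of closed balls, contained in $B(x,2r)$, on each of which $p$ varies by at most $aM$. One of them, $B$, meets $E\cap\{|p|\ge2aM\}$ in volume at least $c_3r^d$. On $B$, the polynomial $p$ has constant sign and $|p|\ge aM$. Also $P(B)\ge\eta c_3r^d$, so (E2) gives $N_B\ge c_4nr^d$.

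Both $\varphi$ and $\tilde f$ satisfy (1), so $|\sum_{X_i\in B}u(X_i)|\le2\lambda_n\sqrt{N_B}$. Therefore
$$aM\le O(r^s)+2\lambda_n/\sqrt{N_B}=O(\varepsilon_n).$$
Thus every uncontradicted pair has $\|\varphi-\tilde f\|_A=O(\varepsilon_n)$, which is at most $\delta$ for large $n$.

**Step 4: Conclusion.** The pair $(G,\tilde f)$ is uncontradicted by (E1). By Step 3 and Theorem 4, no uncontradicted pair has $|K|>|G|$. So the learner is well defined and $|\hat G|=|G|$.

By John's theorem, a convex set $Q\subset\mathcal X$ of volume $v>0$ contains an ellipsoid $B$ of volume at least $v/(2d^d)$. Coverage gives some $g$ with $P(gB)\ge cv/(2d^d|G|)$. If $v$ exceeds a large enough multiple of $\log n/n$, then $gB$ contains a training input by (E2), so $Q$ meets $G\{X_1,\dots,X_n\}$. Consequently
$$\operatorname{hole}(\hat GS)\le\operatorname{hole}(\hat G\{X_1,\dots,X_n\})\le\operatorname{hole}(G\{X_1,\dots,X_n\})+\frac1n=O\Big(\frac{\log n}{n}\Big).$$
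Theorem 4, applied to $(\hat G,\hat f)$, proves (a). ∎

### D.2 Lower bound

Choose a ball in $\Omega$ whose $G$-translates are pairwise disjoint. It contains at least $2c_5r^{-d}$ disjoint balls $B_j=B(x_j,r)$. The sets $GB_j$ are disjoint, so at least half of them have $P(GB_j)=O(r^d)$. Keep these $J\ge c_5r^{-d}$ balls.

Let $\chi\ge0$ be smooth, supported in the unit ball, with maximum $1$. Put
$$f_j(x)=f(x)+\gamma r^s\sum_{g\in G}\chi\big((gx-x_j)/r\big).$$
Since $\|f\|_{(s)}<L$, these functions belong to $\mathcal N$ for a small constant $\gamma>0$ and large $n$. Their pairwise distances in $\|\cdot\|_{\mathcal X}$ equal $\gamma\varepsilon_n$.

The Kullback–Leibler divergence of the law of the sample under $f_j$ from its law under $f$ is at most
$$\frac{n\gamma^2r^{2s}P(GB_j)}{2\sigma^2}=O(\gamma^2\log n).$$
This also bounds the mutual information between a uniform index $j$ and the sample. Meanwhile $\log J\ge c_6\log n$. For small $\gamma$, Fano's inequality shows that every rule for identifying $j$ errs with average probability at least $1/2$. An estimate at distance less than $\gamma\varepsilon_n/2$ from $f_j$ would identify $j$. The group and the environment are the same for all $j$, so knowing them does not help. This proves (b), after enlarging $C$. ∎
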